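\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A criterion for the Modified Log-Sobolev inequality for Gibbs measures.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a criterion for the Modified Log-Sobolev inequality MLS$(H_q)$ for infinite volume Gibbs measures on $\Z^n$. The spins lie in a space such as $\R^N$ or the Heisenberg group, the phase is $d^p$ with $p\geq q/(q-1)$, and the nearest neighbour interaction has gradient at most $\delta d^{p-1}+\gamma$, with $\delta$ small and $\gamma$ arbitrary. A spectral gap or a mixing estimate at one large scale, for boundary conditions of moderate size only, implies the inequality in infinite volume. In this class it therefore holds at weak coupling and, when $n=1$, for every $\gamma$. For Lipschitz interactions and $q\geq2$, the uniform inequality is equivalent to the uniform spectral gap and to uniform exponential decay of correlations. For $p=q/(q-1)<2$, an example shows that the exponent $p-1$ cannot be increased.
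\end{abstract}

\section{Introduction.}
The Log-Sobolev inequality is useful in statistical mechanics because it can hold with a constant independent of the number of spins. It requires Gaussian tails, however. For tails of order $e^{-\vert x\vert^p}$ with $1<p<2$, its place is taken by the Modified Log-Sobolev inequality of \cite{G-G-M}, which developed from \cite{B-L}. For $q\in(1,\infty)$ and $t\geq0$ put
$$q_*=\min(2,q),\qquad H_q(t)=\max(t^{q_*},t^q).$$

\noindent\textit{The Modified Log-Sobolev inequality.}

\noindent A probability measure $\mu$ on a product of spin spaces satisfies this inequality if, for some constant $c$,
$$\Ent_\mu(f):=\mu\Big(f\log\frac{f}{\mu f}\Big)\leq c\sum_i\mu\Big(H_q\Big(\frac{\vert\nabla_if\vert}{f}\Big)f\Big)\qquad(\mathrm{MLS}(H_q))$$
for all bounded Lipschitz functions $f$ of finitely many spins with $\inf f>0$. Writing $f^2$ for $f$ gives the customary form. The case $q=2$ is the Log-Sobolev inequality, and $q<2$ is the inequality $LS_q$ of \cite{B-Z}. Our main interest is $q>2$, where the inequality tensorises and gives two-level concentration \cite{G-G-M}, \cite{B-R}.

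For a single spin, Papageorgiou \cite{P1} proved MLS$(H_q)$ for the measures $e^{-d^p-W}d\lambda/Z$, where $d$ is a distance, $p\geq q/(q-1)$ and
\begin{equation}\label{one}\vert\nabla W\vert\leq\delta d^{p-1}+\gamma\end{equation}
with $\delta$ small. There, the U-bounds of Hebisch and Zegarlinski \cite{H-Z} give a defective inequality, and a spectral gap removes the defect. In \cite{P2} he asked whether the inequality extends to infinite dimensional Gibbs measures, and he proved at weak coupling concentration estimates of the kind that it would imply.

For $q=2$ much is known about Gibbs measures. For compact spins, the uniform Log-Sobolev inequality, the uniform spectral gap and mixing are equivalent \cite{S-Z}, \cite{L-Y}, \cite{M-O}. For unbounded spins, see \cite{Z}, \cite{B-H}, \cite{O-R} for one dimensional and weakly coupled systems, and \cite{Y}, \cite{H-M} for the equivalence. These works assume bounded mixed second derivatives of the interaction. The case $q<2$ is treated at weak coupling in \cite{B-Z}, \cite{I-P1}, and weak interactions of higher order are treated in \cite{I-P2}, \cite{K-P}. For bounded interactions one can also factorise the entropy directly \cite{C}, \cite{C-M-T}.

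Two difficulties arise when $q>2$ and the interaction is unbounded. First, the single site inequality need not be uniform in the boundary condition. For $\sum\vert x_i\vert^p+\beta\sum\vert x_i-x_j\vert^p$ with $p<2$, a spin whose neighbours all equal $\omega$ has variance of order $\vert\omega\vert^{2-p}$, however small $\beta>0$ is. Second, the usual weak coupling statement is false: Theorem \ref{counter} shows that a uniform single site inequality and a small bounded mixed derivative do not imply MLS$(H_q)$ for the Gibbs measure.

The purpose of this paper is to show that the question has a positive answer, beyond weak coupling, for interactions that obey the two-spin form of (\ref{one}). Theorem \ref{thm} deduces the infinite volume inequality from a spectral gap or a mixing estimate at a single scale. That estimate is not required for large boundary conditions, and no second derivatives appear. The theorem covers every $q\in(1,\infty)$. For Lipschitz interactions and $q\geq2$ it yields the analogue of the Stroock--Zegarlinski equivalence (Theorem \ref{equiv}).

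The defect in the argument of \cite{P1} is proportional to the volume. To avoid it, we apply the U-bounds to the increments
$$\mu(f\vert x_T)^{1/s}-\mu(f\vert x_S)^{1/s},\qquad S\subset T,\quad s\in\{q_*,q\},$$
which vanish when $f$ is constant. The main point is Proposition \ref{large}: the part of an increment carried by large spins is bounded by the energy of $f$ plus a very small multiple of the increments. The decomposition of the entropy into increments is that of Lu and Yau \cite{L-Y}. U-bounds were used to control covariances at weak coupling in \cite{I-P2}, \cite{K-P}. Our mixing condition is of the type introduced in \cite{O-P}, and the restriction to moderate boundary conditions is in the spirit of \cite{D-P}.

\section{A criterion on MLS$(H_q)$ for Gibbs measures.}
Fix $q\in(1,\infty)$ and $p\geq q/(q-1)$. The spin space is $\R^N$, with Lebesgue measure $\lambda$ and a (sub)gradient $\nabla$ made of smooth vector fields satisfying H\"ormander's condition. We suppose that the Carnot--Carath\'eodory distance is complete, and the word Lipschitz refers to this distance. Let $d(x)$ be the distance from $x$ to a fixed point $o$. We assume that $\int e^{-cd^p}d\lambda<\infty$ for all $c>0$, and that for some $C,\epsilon>0$ and all compactly supported Lipschitz $g$,
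\begin{align}
\int\vert g\vert d^{p-1}e^{-d^p}d\lambda&\leq C\int(\vert\nabla g\vert+\vert g\vert)e^{-d^p}d\lambda,\label{HZ}\\
\Big(\int\vert g\vert^{q_*(1+\epsilon)}d\lambda\Big)^{\frac1{1+\epsilon}}&\leq C\int(\vert\nabla g\vert^{q_*}+\vert g\vert^{q_*})d\lambda.\label{CS}
\end{align}
We also assume that $\lambda$ satisfies an $L^{q_*}$ Poincar\'e inequality on each ball centred at $o$.

\begin{Remark}
These assumptions hold for all such $p,q$ in Euclidean space and in the Heisenberg group. The U-bound (\ref{HZ}) is Theorem 2.1 of \cite{H-Z}. For the Sobolev and Poincar\'e inequalities see \cite{V-SC-C} and \cite{J}.
\end{Remark}

On $\Z^n$ we write $\vert\cdot\vert$ for the $\ell^1$ norm, $i\sim j$ when $\vert i-j\vert=1$, and $\partial\Lambda$ for the outer boundary of $\Lambda$. For finite $\Lambda$ let
$$\cH_\Lambda(x)=\sum_{i\in\Lambda}\big(d(x_i)^p+W_i(x_i)\big)+\sum_{\text{edges }ij\text{ meeting }\Lambda}V_{ij}(x_i,x_j).$$
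The potentials are locally Lipschitz, need not be translation invariant, and satisfy almost everywhere
\begin{equation}\label{I}
\begin{aligned}
\vert\nabla W_i(x)\vert&\leq\delta d(x)^{p-1}+\gamma,\\
\vert\nabla_xV_{ij}(x,y)\vert+\vert\nabla_yV_{ij}(x,y)\vert&\leq\delta\big(d(x)^{p-1}+d(y)^{p-1}\big)+\gamma.
\end{aligned}
\end{equation}
The measure $\mu_\Lambda^\omega$ fixes $x=\omega$ outside $\Lambda$ and has density $e^{-\cH_\Lambda}/Z_\Lambda(\omega)$ in $\Lambda$. We write $\mu_\Lambda^o$ when $\omega\equiv o$. A Gibbs measure is one that has the $\mu_\Lambda^\omega$ as conditional measures. It is \textit{tempered} if $d(x_i)$ almost surely grows at most polynomially in $\vert i\vert$.

Fix $\kappa\in(0,\frac1{10}]$. Given an integer $L\geq2$, let $B_k=\{i:\vert i-k\vert\leq L\}$. Call a spin \textit{moderate} if $d(x)^p\leq L^\kappa$, and a configuration moderate if all its spins are. We consider two conditions at the scale $L$.

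\medskip
\noindent$(SG_L)$ For all $k$, all $\Lambda\subset B_k$, all moderate $\omega$ and all locally Lipschitz $g$,
$$\Var_{\mu_\Lambda^\omega}(g)\leq\sqrt L\,\sum_{i\in\Lambda}\mu_\Lambda^\omega\vert\nabla_ig\vert^2.$$

\noindent$(M_L)$ For all $k$, all $\Lambda\subset B_k\setminus\{k\}$ and all moderate $\omega$, let $Z(x,y)$ denote $Z_\Lambda(\omega)$ with $\omega_k$ replaced by $x$ and $\omega_{\partial B_k}$ replaced by $y$. Then for all moderate $x,x',y,y'$,
$$Z(x,y)Z(x',y')\leq(1+L^{-n})\,Z(x,y')Z(x',y).$$

Our main result is the following.

\begin{theorem}\label{thm}
There is $\delta>0$, depending only on the spin space and on $n,p,q,\kappa$, such that for every $\gamma>0$ there is $L_0$ with the following property. Suppose that (\ref{I}) holds, and that $(SG_L)$ or $(M_L)$ holds for one $L\geq L_0$. Then there is exactly one tempered Gibbs measure, and it satisfies MLS$(H_q)$. So does $\mu_\Gamma^o$ for every finite $\Gamma$. The constant depends only on the spin space and on $n,p,q,\kappa,\gamma,L$.
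\end{theorem}

\begin{corollary}\label{cor}
Let $\delta$ be as in Theorem \ref{thm} and let $\gamma$ be arbitrary. In each of the following cases the tempered Gibbs measure is unique and satisfies MLS$(H_q)$.
\begin{enumerate}
\item[(a)] The $W_i$ satisfy (\ref{I}), and $V_{ij}=\beta V^0_{ij}$, where $\vert\nabla V^0_{ij}(x,y)\vert\leq1+d(x)^{p-1}+d(y)^{p-1}$ and $\vert\beta\vert$ is small enough.
\item[(b)] Condition (\ref{I}) holds and $n=1$.
\item[(c)] Condition (\ref{I}) holds, and for some $b>0$ and $0\leq a<1/(2\kappa)$ every $\mu_\Lambda^\omega$ has Poincar\'e constant at most $b(1+\sup_jd(\omega_j)^p)^a$.
\end{enumerate}
\end{corollary}

For instance, (a) applies on the Heisenberg group to the interaction $\beta\,\mathrm{dist}(x,y)^p$ with the oscillating phase $d^p+\vartheta(1+d)^{p-1}\cos d$, for small $\beta$ and $\vartheta$.

We now fix the notation for the proofs. Constants $C$ depend only on the spin space and $n,p,q,\kappa$. Constants $K$ may also depend on $\gamma$, and constants $K_L$ on $\gamma$ and $L$. The number $\delta\leq1$ will be decreased finitely many times, always in terms of constants $C$. Put
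$$M=20nq/\kappa,\qquad\eta=(1+d)^{p-1},\qquad\eta_i=\eta(x_i).$$
Since $(p-1)(q-1)\geq1$, we have $d\leq\eta^{q-1}$ and $d^p\leq\eta^q$. We normalise $W_i(o)=V_{ij}(o,o)=0$. Integrating (\ref{I}) along geodesics gives, for small $\delta$,
\begin{equation}\label{stab}
\Big\vert\cH_\Lambda-\sum_{i\in\Lambda}d(x_i)^p\Big\vert\leq\frac14\sum_{i\in\Lambda\cup\partial\Lambda}d(x_i)^p+K\vert\Lambda\vert,
\end{equation}
so the measures $\mu_\Lambda^\omega$ are well defined. A function of finitely many spins is \textit{regular} if it is bounded and locally Lipschitz, with gradient $O(\max_i\eta_i)$.

For a nonnegative family $a=(a_j)_{j\in\Z^n}$ write
$$\av{a}_{k,c}=\sum_je^{-c\vert j-k\vert}a_j,\qquad\av{a}_k=\av{a}_{k,1}.$$
If $a$ is bounded, $\pi\geq0$ and $\sum_z\pi(z)e^{c\vert z\vert}\leq\frac12$, then
\begin{equation}\label{iter}
a_j\leq b_j+\sum_l\pi(j-l)a_l\ \text{ for all }j\quad\Longrightarrow\quad\av{a}_{k,c}\leq2\av{b}_{k,c}.
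\end{equation}
To see this, multiply by $e^{-c\vert j-k\vert}$, sum over $j$, and use $e^{-c\vert j-k\vert}\leq e^{c\vert j-l\vert}e^{-c\vert l-k\vert}$.

The first step is a U-bound for many spins.

\begin{proposition}\label{Ubound}
Let $1\leq s\leq M$ and $2\leq c\leq2M$. Let $\E=\mu_\Lambda^\omega$, with $\Lambda$ finite and $\omega$ bounded. For all $k$ and all regular $g$,
\begin{equation}\label{U}
\E\big(\av{\eta^s}_{k,c}\vert g\vert^s\big)\leq C\sum_{j\in\Lambda}e^{-c\vert j-k\vert}\E\vert\nabla_jg\vert^s+\Big(K+2\sum_{j\notin\Lambda}e^{-c\vert j-k\vert}\eta_j^s\Big)\E\vert g\vert^s.
\end{equation}
If $\Lambda\subset B_k$ and $\omega$ is moderate on $\partial\Lambda$, then also
\begin{equation}\label{finP}
\E\vert g-\E g\vert^{q_*}\leq K_L\sum_{j\in\Lambda}\E\vert\nabla_jg\vert^{q_*}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\E_j$ be the conditional measure of $x_j$ given all other spins. As in \cite{H-Z}, apply (\ref{HZ}) to $h\exp(-W_j-\sum_{l\sim j}V_{jl})$, with $h\geq0$ compactly supported in $x_j$. After absorbing the term $C\delta\E_j(\eta_jh)$ we get
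$$\E_j(\eta_jh)\leq C\E_j\vert\nabla_jh\vert+\Big(K+C\delta\sum_{l\sim j}\eta_l\Big)\E_jh.$$
Take $h=\eta_j^{s-1}\vert g\vert^s$, and use $\vert\nabla\eta\vert\leq C\eta$ and H\"older's inequality. This gives
\begin{equation}\label{U1}
\E_j(\eta_j^s\vert g\vert^s)\leq C\E_j\vert\nabla_jg\vert^s+\Big(K+C\delta\sum_{l\sim j}\eta_l^s\Big)\E_j\vert g\vert^s,
\end{equation}
and a cut-off removes the condition on the support. Set $a_j=\E(\eta_j^s\vert g\vert^s)$. For $j\in\Lambda$, (\ref{U1}) yields
$$a_j\leq C\E\vert\nabla_jg\vert^s+K\E\vert g\vert^s+C\delta\sum_{l\sim j}a_l,$$
while $a_j=\eta_j^s\E\vert g\vert^s$ for $j\notin\Lambda$. If $2nC\delta e^{2M}\leq\frac12$, then (\ref{U}) follows from (\ref{iter}).

For (\ref{finP}) let $s=q_*$, and assume as we may that $\omega=o$ off $\partial\Lambda$. Let $Q$ be the product of balls $\{\max_{j\in\Lambda}\eta_j\leq t\}$, and let $m$ be the Lebesgue mean of $g$ on $Q$. The local Poincar\'e inequality tensorises to $Q$, and the oscillation of $\cH_\Lambda$ on $Q$ is bounded in terms of $t,L,\gamma$ by (\ref{stab}). Using this on $Q$ and (\ref{U}) off $Q$, we obtain
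$$\E\vert g-m\vert^s\leq K_{L,t}\sum_{j\in\Lambda}\E\vert\nabla_jg\vert^s+K_Lt^{-s}\,\E\vert g-m\vert^s.$$
Choose $t$ large, and note that $\E\vert g-\E g\vert^s\leq2^s\E\vert g-m\vert^s$.
\end{proof}

In the next four propositions $\Gamma$ is finite, $\mu=\mu_\Gamma^o$, and $f$ is regular with $\inf f>0$. For $S\subset T\subset\Gamma$ and $s\in\{q_*,q\}$ put
$$f_S=\mu(f\vert x_S),\qquad G_{S,T}=f_T^{1/s}-f_S^{1/s},\qquad I_j=\mu\big(H_q(\vert\nabla_j\log f\vert)f\big).$$
We abbreviate $S\cup\{j\}$ to $Sj$. The bound $\vert a-b\vert\leq s\vert a^{1/s}-b^{1/s}\vert(a+b)^{1-1/s}$ and H\"older's inequality show that, for any $\psi\geq0$,
\begin{equation}\label{Hol}
\mu\big(\vert f_T-f_S\vert\psi\,\big\vert\,x_S\big)\leq2s\,f_S^{1-1/s}\,\mu\big(\vert G_{S,T}\vert^s\psi^s\,\big\vert\,x_S\big)^{1/s}.
\end{equation}

Call a locally Lipschitz weight $\Phi$ \textit{admissible} if
$$0<\Phi\leq1,\qquad\vert\nabla_j\log\Phi\vert\leq Mp\ \text{ for all }j,\qquad\mu(\Phi\vert x_S)\leq2\Phi\ \text{ for all }S.$$
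For such a weight and $j\in\Gamma$ define
$$J_j^{s,\Phi}=\max_S\mu\big(\Phi\vert\nabla_jf_S^{1/s}\vert^s\big),\qquad D_j^{s,\Phi}=\max_S\mu\big(\Phi\vert G_{S,Sj}\vert^s\big),\qquad D_j=D_j^{q_*,1}.$$
These quantities and $I_j$ are set to zero for $j\notin\Gamma$. Since $\vert a^{1/q}-b^{1/q}\vert^q\leq\vert a^{1/q_*}-b^{1/q_*}\vert^{q_*}$, we have $D_j^{q,1}\leq D_j$. Adding the sites one at a time gives
\begin{equation}\label{tele}
\mu(\Phi\vert G_{S,T}\vert^s)\leq\vert T\setminus S\vert^{s-1}\sum_{j\in T\setminus S}D_j^{s,\Phi}.
\end{equation}

\begin{proposition}\label{sweep}
Let $\Phi$ be admissible and $s\in\{q_*,q\}$. For all $k$ and every increment $G=G_{S,T}$,
\begin{align}
\av{J^{s,\Phi}}_k&\leq K\av{I+D^{s,\Phi}}_k,\label{sw1}\\
\mu\big(\Phi\av{\eta^s}_{k,2}\vert G\vert^s\big)&\leq K\av{I+D^{s,\Phi}}_k+K\mu(\Phi\vert G\vert^s).\label{sw2}
\end{align}
\end{proposition}

\begin{proof}
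We omit the superscripts. If $j\notin S$ then $\nabla_jf_S=0$. If $j\in S$, let $S'$ be $S$ together with the neighbours of $j$ in $\Gamma$, and let $\psi=\sum_{i\in S'\setminus S}\nabla_jV_{ij}$. Differentiating under the integral,
\begin{equation}\label{der}
\nabla_jf_S=\mu(\nabla_jf\vert x_S)-\mu\big((f_{S'}-f_S)\psi\,\big\vert\,x_S\big).
\end{equation}
Together with (\ref{U}) for $g=1$, this shows that $f_S$ is regular and that $J_j<\infty$. We may thus apply (\ref{U}) to $\mu$ and $g=\Phi^{1/s}G$. As $\eta_j=1$ off $\Gamma$, we get
\begin{equation}\label{UG}
\mu\big(\Phi\av{\eta^s}_{k,2}\vert G\vert^s\big)\leq C\av{J}_{k,2}+K\mu(\Phi\vert G\vert^s).
\end{equation}
By H\"older's inequality for the first term of (\ref{der}) and by (\ref{Hol}) for the second,
$$\vert\nabla_jf_S^{1/s}\vert^s\leq C\mu\big(\vert\nabla_j\log f\vert^sf+\vert G_{S,S'}\vert^s\vert\psi\vert^s\,\big\vert\,x_S\big).$$
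Multiply by $\Phi$ and integrate. For $X\geq0$, admissibility gives $\mu(\Phi\,\mu(X\vert x_S))\leq2\mu(\Phi X)$. Moreover $t^s\leq H_q(t)$, and $\vert\psi\vert^s\leq C\delta\av{\eta^s}_{j,2}+K$ by (\ref{I}). Hence (\ref{UG}) and (\ref{tele}) yield
$$J_j\leq CI_j+K\sum_{i\sim j}D_i+C\delta\sum_le^{-2\vert j-l\vert}J_l.$$
For small $\delta$, (\ref{iter}) with $c=1$ gives (\ref{sw1}). Then (\ref{UG}) gives (\ref{sw2}).
\end{proof}

We next choose weights that detect large spins. Let $K_0$ be the constant $K$ in (\ref{U}) for $s=M$ and $c=2M$, and put
$$U_l=K_0+\av{\eta^M}_{l,2M},\qquad R=L^{20n},\qquad\Phi_l=\min(1,U_l/R).$$
Inequality (\ref{U}) with $g=1$ and $\Lambda=\Gamma\setminus S$ gives $\mu(U_l\vert x_S)\leq2U_l$. By Jensen's inequality, $\Phi_l$ is admissible. If $x_l$ is not moderate, then $\eta_l^M>L^{\kappa M/q}=R$, so $\Phi_l=1$.

\begin{proposition}\label{large}
Let $s=q_*$. For all $l$ and every increment $G=G_{S,T}$,
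$$\mu(\Phi_l\vert G\vert^s)\leq K\av{I}_l+\frac KR\big(\av{D}_l+\mu\vert G\vert^s\big).$$
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_l$ and $D'=D^{s,\Phi}$. For every $t>0$ we have $\Phi\leq t/R+\Phi\,(U_l/t)^{s/M}$. Since $1\leq s\leq M$, we also have $U_l^{s/M}\leq K\av{\eta^s}_{l,2}$. So (\ref{sw2}) gives
$$\mu(\Phi\vert G\vert^s)\leq\frac tR\mu\vert G\vert^s+Kt^{-s/M}\Big(\av{I+D'}_l+\mu(\Phi\vert G\vert^s)\Big).$$
Let $\sigma=\sum_ze^{-\vert z\vert}$, and fix $t$, independent of $L$, with $Kt^{-s/M}\leq1/(4\sigma)$. Then
\begin{equation}\label{lf}
\mu(\Phi\vert G\vert^s)\leq\frac{2t}R\mu\vert G\vert^s+\frac1{2\sigma}\av{I+D'}_l.
\end{equation}
Apply this to $G_{S,Sj}$, maximise over $S$, and sum against $e^{-\vert j-l\vert}$. We find $\av{D'}_l\leq\av{I}_l+\frac{4t}R\av{D}_l$. Substituting this in (\ref{lf}) finishes the proof.
\end{proof}

The next proposition takes the place of the defective inequality of \cite{P1}. Its defect consists of increments.

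\begin{proposition}\label{entropy}
For all $S\subset\Gamma$ and $k\in\Gamma\setminus S$,
$$\mu\Big(f_{Sk}\log\frac{f_{Sk}}{f_S}\Big)\leq K\av{I+D}_k.$$
\end{proposition}

\begin{proof}
Let $G=f_{Sk}^{1/q}-f_S^{1/q}$. Considering bounded and large $t$ separately, one checks that
$$t\log t-t+1\leq C\vert t^{1/q_*}-1\vert^{q_*}+C\vert t^{1/q}-1\vert^q\log_+\vert t^{1/q}-1\vert^q.$$
With $t=f_{Sk}/f_S$, it is therefore enough to bound $\mu(\vert G\vert^q\log_+(\vert G\vert^q/f_S))$.

Fix $x_S$, and let $\bar\mu=e^{-\Psi}d\lambda$ be the conditional law of $x_k$. Put $A=1+\sum_{j\in S}e^{-2\vert j-k\vert}\eta_j$. Since $\nabla\Psi=\mu(\nabla_k\cH_\Gamma\vert x_{Sk})$, inequality (\ref{U}) with $g=1$ and $s=1$ gives
$$\vert\nabla\Psi\vert\leq K(\eta_k+A),\qquad\bar\mu(\eta_k)\leq KA.$$
The ball $\{\eta\leq2KA\}$ has $\bar\mu$-measure at least $\frac12$ and Lebesgue measure at most $Ce^{(2KA)^q}$. It thus contains a point $z$ with $\Psi(z)\leq KA^q$. Integrating $\nabla\Psi$ along geodesics from $z$ to $o$ and from $o$ to $x_k$, and using $d\leq\eta^{q-1}$, we obtain
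\begin{equation}\label{Psi}
\vert\nabla\Psi\vert^q+\Psi_+\leq K(\eta_k+A)^q\leq K\av{\eta^q}_{k,2}.
\end{equation}

We now use the Sobolev inequality as in \cite{H-Z} and \cite{P1}. Applied to $h^{q/q_*}$, (\ref{CS}) implies the same inequality with $q$ in place of $q_*$. So for $h\geq0$ with $\int h^qd\lambda=1$, Jensen's inequality gives
$$\epsilon\int h^q\log_+h^q\,d\lambda\leq\log\Big(1+\int h^{q(1+\epsilon)}d\lambda\Big)\leq C\int(\vert\nabla h\vert^q+h^q)d\lambda.$$
Take $h$ proportional to $\vert G\vert e^{-\Psi/q}$. Since $\bar\mu\vert G\vert^q\leq2f_S$, (\ref{Psi}) yields
$$\bar\mu\Big(\vert G\vert^q\log_+\frac{\vert G\vert^q}{f_S}\Big)\leq C\bar\mu\vert\nabla_kG\vert^q+K\bar\mu\big((\eta_k+A)^q\vert G\vert^q\big).$$
Integrate over $x_S$, use the second inequality of (\ref{Psi}), and apply Proposition \ref{sweep} with $s=q$ and $\Phi=1$.
\end{proof}

Mixing has not been used so far. It serves to remove the defect.

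\begin{proposition}\label{close}
If $(M_L)$ holds and $L\geq L_0$, then $\av{D}_{k,1/L}\leq K_L\av{I}_{k,1/L}$ for all $k$.
\end{proposition}

\begin{proof}
Let $s=q_*$. Fix $S\subset\Gamma$ and $k\in\Gamma\setminus S$, and set
$$\bar B=B_k\cup\partial B_k,\qquad T=S\cup(\partial B_k\cap\Gamma),\qquad\Theta=\sum_{l\in\bar B}\Phi_l.$$
Let $E$ be the event that all spins in $Tk\cap\bar B$ are moderate, and let $E_0=\{\mu(E\vert x_S)\geq\frac12\}$. Then
\begin{equation}\label{bad}
1_{E^c}\leq\Theta,\qquad1_{E_0^c}\leq2\mu(\Theta\vert x_S)\leq4\Theta.
\end{equation}
Put $h=f_T1_E+f_S1_{E^c}$ and $h_{Sk}=\mu(h\vert x_{Sk})$. The conditional Minkowski inequality gives
\begin{equation}\label{c1}
\mu\big\vert f_{Sk}^{1/s}-h_{Sk}^{1/s}\big\vert^s\leq\mu\big\vert f_{Tk}^{1/s}-h^{1/s}\big\vert^s=\mu\big\vert G_{T,Tk}+1_{E^c}G_{S,T}\big\vert^s.
\end{equation}

Next fix $x_S$ in $E_0$, and write $y=x_{T\setminus S}$. By the Markov property, the conditional density of $(x_k,y)$ has the form $a(x_k)b(y)Z(x_k,y)$, where $Z$ is the partition function of $(B_k\cap\Gamma)\setminus Sk$. Let $P$ be this law conditioned on $E$, which is a product set in $(x_k,y)$. Integrating $(M_L)$ over $x',y'$ shows that the density of $P$ with respect to the product of its marginals differs from $1$ by at most $L^{-n}$. The function $\varphi=f_T-f_S$ depends only on $y$, and $\mu(\varphi1_E\vert x_S)=-\mu(\varphi1_{E^c}\vert x_S)$. Hence, for moderate $x_k$,
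$$\vert h_{Sk}-f_S\vert\leq\big\vert P(\varphi\vert x_k)\big\vert\leq\vert P\varphi\vert+L^{-n}P\vert\varphi\vert\leq2\mu\big(\vert\varphi\vert(1_{E^c}+L^{-n})\,\big\vert\,x_S\big).$$
For other $x_k$ the left side vanishes. From $\vert t^{1/s}-1\vert\leq\vert t-1\vert$ and (\ref{Hol}) we deduce
\begin{equation}\label{c2}
\mu\big(1_{E_0}\vert h_{Sk}^{1/s}-f_S^{1/s}\vert^s\big)\leq C\mu\big((\Theta+L^{-ns})\vert G_{S,T}\vert^s\big).
\end{equation}

To estimate $G_{T,Tk}$, let $\Lambda=(B_k\cap\Gamma)\setminus S$ and $g=f_{T\cup\Lambda}^{1/s}$. For $j\in\Lambda$, the second term of (\ref{der}) for $f_{T\cup\Lambda}$ is absent, so $\mu\vert\nabla_jg\vert^s\leq I_j$. Given $x_T$, the law of $x_\Lambda$ is $\mu_\Lambda^x$, and Minkowski's inequality gives
$$\mu\big(\vert G_{T,Tk}\vert^s\,\big\vert\,x_T\big)\leq2^s\mu_\Lambda^x\vert g-\mu_\Lambda^xg\vert^s.$$
When the spins in $T\cap\bar B$ are moderate we apply (\ref{finP}), and otherwise $\Theta\geq1$. Thus
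\begin{equation}\label{c3}
\mu\vert G_{T,Tk}\vert^s\leq K_L\av{I}_k+\mu(\Theta\vert G_{T,Tk}\vert^s).
\end{equation}

Combining (\ref{bad})--(\ref{c3}), we arrive at
$$\mu\vert G_{S,Sk}\vert^s\leq K_L\av{I}_k+CL^{-ns}\mu\vert G_{S,T}\vert^s+C\sum_G\mu(\Theta\vert G\vert^s),$$
where $G$ runs over $G_{S,Sk}$, $G_{S,T}$ and $G_{T,Tk}$. By (\ref{tele}), each of these satisfies $\mu\vert G\vert^s\leq CF_k$, where
$$F_k=L^{(n-1)(s-1)}\sum_{l\in\partial B_k\cup\{k\}}D_l.$$
Proposition \ref{large} and a maximum over $S$ now give
$$D_k\leq K_L\av{I}_k+\Big(CL^{-ns}+\frac{KL^n}R\Big)F_k+\frac KR\sum_{l\in\bar B}\av{D}_l.$$
The last two terms have the form $\sum_l\pi(k-l)D_l$. As $\vert\partial B_k\vert\leq CL^{n-1}$, $s\leq2$ and $R=L^{20n}$,
$$\sum_z\pi(z)e^{\vert z\vert/L}\leq CL^{-s}+KL^{3n}/R\leq\tfrac12$$
for $L\geq L_0$. We conclude by (\ref{iter}) and the bound $\sum_je^{-\vert j-k\vert/L}\av{I}_j\leq C\av{I}_{k,1/L}$.
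\end{proof}

\begin{proposition}\label{gap}
For $L\geq L_0$, condition $(SG_L)$ implies $(M_L)$.
\end{proposition}

\begin{proof}
Take $k,\Lambda,\omega$ as in $(M_L)$. Join $x$ to $x'$, and each coordinate of $y$ to that of $y'$, by geodesics through $o$. This gives moderate paths $x(t)$, $y(t')$ on $[0,1]$ whose coordinates have speed at most $2L^{1/10}$. No term of $\cH_\Lambda$ depends on both $t$ and $t'$. Therefore
\begin{equation}\label{cross}
\log\frac{Z(x,y)Z(x',y')}{Z(x,y')Z(x',y)}=\int_0^1\!\!\int_0^1\Cov(g,g')\,dt\,dt',\qquad g=\partial_t\cH_\Lambda,\quad g'=\partial_{t'}\cH_\Lambda.
\end{equation}
The covariance is taken in the measure $\E$ on $\Lambda$ with the corresponding moderate boundary condition. By (\ref{U}), $\E\eta_l^s\leq KL^{s/10}$ for $s\leq M$. It follows that $\Vert g\Vert_4\leq KL^{1/5}$ and $\Vert g'\Vert_2\leq KL^{n-4/5}$.

Let $\Sigma_r=\{i\in\Lambda:\vert i-k\vert=r\}$. The blocks $X_r=x_{\Sigma_r}$ form a Markov chain, $g$ is a function of $X_1$, and $g'$ is a function of $X_L$. Put
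$$g_r=\E(g\vert X_r)-\E g,\qquad h=\E(g_r\vert x_{\Lambda\setminus\Sigma_r}),\qquad v=\Var(g_r\vert x_{\Lambda\setminus\Sigma_r}).$$
Then $g_{r+1}=\E(h\vert X_{r+1})$ and $\E v=\Vert g_r\Vert_2^2-\Vert h\Vert_2^2$. For $j\in\Lambda\setminus\Sigma_r$,
$$\nabla_jh=-\sum_{i\in\Sigma_r,\ i\sim j}\Cov\big(g_r,\nabla_jV_{ij}\,\big\vert\,x_{\Lambda\setminus\Sigma_r}\big).$$
No two sites of $\Sigma_r$ are neighbours, so their spins are conditionally independent. The conditional variances of the projections of $g_r$ on the single spins $x_i$ thus add up to at most $v$. By the Cauchy--Schwarz inequality and (\ref{U1}),
\begin{equation}\label{bessel}
\sum_j\vert\nabla_jh\vert^2\leq Cv\max_{i\in\Sigma_r,\ j\sim i}\E_i\vert\nabla_jV_{ij}\vert^2\leq KY^2v,\qquad Y=\max_{\vert l-k\vert\leq L+1}\eta_l.
\end{equation}
Since $M\geq200n$, we have $\E(Y^41_{Y>L^{1/5}})\leq KL^{n+4/5-M/10}\leq KL^{-18n}$. Also $\Vert v\Vert_2\leq4\Vert g\Vert_4^2$. Apply $(SG_L)$ to $h$ and split according to whether $Y\leq L^{1/5}$. With $b=KL^{9/10}$ this gives
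$$\Vert h\Vert_2^2\leq b\big(\Vert g_r\Vert_2^2-\Vert h\Vert_2^2\big)+KL^{-8n}\Vert g\Vert_4^2,$$
and so
\begin{equation}\label{rec}
(1+b)\Vert g_{r+1}\Vert_2^2\leq b\Vert g_r\Vert_2^2+KL^{-8n}\Vert g\Vert_4^2.
\end{equation}
After $L-1$ steps we get $\Vert g_L\Vert_2\leq KL^{-4n}\Vert g\Vert_4$. Hence $\vert\Cov(g,g')\vert\leq\Vert g_L\Vert_2\Vert g'\Vert_2\leq KL^{-3n}$, and (\ref{cross}) gives $(M_L)$ for large $L$.
\end{proof}

The theorem now follows from these propositions.

\medskip
\noindent\textbf{\textit{Proof of Theorem \ref{thm}}.}
By Proposition \ref{gap} we may assume $(M_L)$. Let $\Delta=\{k_1,\dots,k_m\}\subset\Gamma$ and $S_a=\{k_1,\dots,k_a\}$. Propositions \ref{entropy} and \ref{close} give
\begin{equation}\label{local}
\Ent_\mu(f_\Delta)=\sum_{a=1}^m\mu\Big(f_{S_a}\log\frac{f_{S_a}}{f_{S_{a-1}}}\Big)\leq K_L\sum_{k\in\Delta}\sum_{l\in\Gamma}e^{-\vert k-l\vert/L}I_l.
\end{equation}
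For $\Delta=\Gamma$ this yields MLS$(H_q)$ for $\mu_\Gamma^o$, with a constant independent of $\Gamma$.

Now let $\Gamma$ increase to $\Z^n$ through centred cubes. By (\ref{U}), the moments $\mu_\Gamma^o(\eta_i^q)$ are uniformly bounded. So the measures $\mu^o_\Gamma$ are tight, and their limit points are tempered by the Borel--Cantelli lemma. The limit points are Gibbs measures, because $\mu_\Lambda^\omega$ depends continuously on $\omega$.

Let $\omega$ have polynomial growth. Apply (\ref{local}) to the density $f$ of $\mu_\Gamma^\omega$ with respect to $\mu_\Gamma^o$, both viewed as laws of $x_\Gamma$. This is allowed, since truncating $f$ from above and below gives regular functions with smaller $I_l$, and the entropy is lower semicontinuous. Here $I_l=0$ unless $l$ has a neighbour outside $\Gamma$. For such $l$, (\ref{I}) and (\ref{U}) bound $I_l$ by a polynomial in the side of $\Gamma$. For fixed $\Delta$, the right side of (\ref{local}) therefore tends to zero. By Pinsker's inequality, so does the total variation distance between the marginals of $\mu_\Gamma^\omega$ and $\mu_\Gamma^o$ on $\Delta$.

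Integrating in $\omega$, we see that the marginals of any tempered Gibbs measure are the limits in total variation of those of $\mu_\Gamma^o$. This proves uniqueness, and MLS$(H_q)$ passes to the limit.\qed

\medskip
\noindent\textbf{\textit{Proof of Corollary \ref{cor}}.}
In case (c), $(SG_L)$ holds for all large $L$. In case (a), (\ref{I}) holds for small $\beta$. Fix $L=L_0$. By (\ref{U}), the right side of (\ref{cross}) is at most $K_L\beta^2$, so $(M_L)$ holds for small $\beta$.

In case (b), $Z$ is a product of two factors, one for each side of $k$. If a side contains a site outside $\Lambda$, its factor is a function of $x$ times a function of $y$. So it suffices to consider a full interval $\Lambda$ of $L$ sites, with moderate spins $x,y$ at its ends. By (\ref{stab}),
$$\mu_\Lambda^\omega\exp\Big(\frac12\sum_{i\in\Lambda}d(x_i)^p\Big)\leq e^{KL}.$$
Hence there is a ball $Q$, independent of $L$, such that with probability at least $1-e^{-L}$ at most $L/10$ spins lie outside $Q$.

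Let $\vert V_{ij}\vert\leq K_1$ on $Q\times Q$. For each edge inside $\Lambda$, write $e^{-V_{ij}}$ as $e^{-K_1}1_{Q\times Q}$ plus a nonnegative remainder. Expand the product, and call an edge \textit{cut} if the first term is chosen. Given the spins, the edges with both spins in $Q$ are cut independently, with probability at least $e^{-2K_1}$. For $L\geq10$, two independent copies therefore have no common cut edge with probability at most
$$\varepsilon_L=2e^{-L}+(1-e^{-4K_1})^{L/2}.$$
In the manner of \cite{vdB}, exchange the two copies to the right of their first common cut. This is a weight preserving bijection between the terms with a common cut in $Z(x,y)Z(x',y')$ and those in $Z(x,y')Z(x',y)$. Thus
$$(1-\varepsilon_L)Z(x,y)Z(x',y')\leq Z(x,y')Z(x',y),$$
and $(M_L)$ holds for large $L$.\qed

\section{Conclusion.}
We have seen that U-bounds and a spectral gap at one scale give MLS$(H_q)$ in infinite volume. We do not claim that $(M_L)$ is necessary in general. For Lipschitz interactions, which may be unbounded, the criterion has the following converse.

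\begin{theorem}\label{equiv}
Let $q\geq2$, and let the spin space, $p$ and $\delta$ be as in Theorem \ref{thm}. Suppose that the $W_i$ satisfy (\ref{I}) and that $\vert\nabla_xV_{ij}\vert+\vert\nabla_yV_{ij}\vert\leq\gamma$, with $\gamma$ arbitrary. The following are equivalent, all constants being independent of the finite set $\Lambda$ and of $\omega$.
\begin{enumerate}
\item[(a)] The measures $\mu_\Lambda^\omega$ satisfy MLS$(H_q)$.
\item[(b)] The measures $\mu_\Lambda^\omega$ satisfy the Poincar\'e inequality.
\item[(c)] There are $c_1,c_2>0$ such that for all $i,j\in\Lambda$ and all $\vert g\vert,\vert g'\vert\leq1$,
$$\big\vert\Cov_{\mu_\Lambda^\omega}(g(x_i),g'(x_j))\big\vert\leq c_1e^{-c_2\vert i-j\vert}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
To obtain (b) from (a), take $f=1+\varepsilon g$ and let $\varepsilon\to0$.

Assume (b), and repeat the proof of Proposition \ref{gap} with spheres centred at $i$, starting from $\Sigma_0=\{i\}$. The maximum in (\ref{bessel}) is now at most $\gamma^2$. So (\ref{rec}) holds with a constant $b$ and no error term, which gives (c).

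Assume (c), and fix $\Gamma$ and $\omega$. For $i\in\Gamma$, add to $W_i$ the terms $V_{ij}(\cdot,\omega_j)$ with $j\notin\Gamma$. Then delete the interaction on all edges not contained in $\Gamma$. The new system satisfies (\ref{I}) with $(2n+1)\gamma$ in place of $\gamma$. It also satisfies (c) with uniform constants, because the spins outside $\Gamma$ are independent of all others. In (\ref{cross}), $g$ and $g'$ are now sums of $O(L^{n-1})$ functions of one spin, each bounded by $2\gamma L^{1/10}$. Thus (c) gives $(M_L)$ for some $L\geq L_0$ independent of $\Gamma$ and $\omega$. Theorem \ref{thm} applies to the measure $\mu_\Gamma^o$ of the new system, under which $x_\Gamma$ has law $\mu_\Gamma^\omega$.
\end{proof}

Finally we show that the exponent in (\ref{I}) cannot be increased in the subquadratic case, even under the usual hypotheses of the quadratic theory.

\begin{theorem}\label{counter}
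Let the spin space be $\R$, and let $q>2$, $p=q/(q-1)$ and $p<r\leq2$. There is a symmetric, locally Lipschitz $V\geq0$ with
$$\vert\partial_xV(x,y)\vert\leq C\vert x\vert^{r-1},\qquad\vert\partial_x\partial_yV\vert\leq1,$$
for which the following holds. For every $\beta>0$, the single site measures of the system $W_i=0$, $V_{ij}=\beta V$ satisfy MLS$(H_q)$ uniformly in the boundary condition. Gibbs measures exist, but none of them satisfies MLS$(H_q)$.
\end{theorem}

\begin{proof}
Choose $t_1\geq4$ and $t_{m+1}>2t_m$ with $\sum_{l<m}t_l\leq t_m^{p-1}$. Put $a_m(x)=(\vert x\vert-t_m)_+$, $\chi_m=\min(a_m,t_m)$ and
$$V(x,y)=\sum_mt_m^{r-2}\big(t_ma_m(x)+t_ma_m(y)-\chi_m(x)\chi_m(y)\big).$$
Each bracket is nonnegative. As a function of $\vert x\vert$ it has the successive slopes $0$, $t_m-\chi_m(y)$ and $t_m$. So $V(\cdot,y)$ is even and convex, and the first derivative bound holds. The second holds because the intervals $[t_m,2t_m]$ are disjoint.

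Let $h$ be the hazard rate of $\vert x\vert$ under a single site measure, that is, its density divided by its tail. Let $h_0\asymp(1+x)^{p-1}$ be the hazard rate under $\mu_p=e^{-\vert x\vert^p}dx/Z_p$. By convexity $h$ is nondecreasing. Also $h\geq h_0$, since the added potential is nondecreasing in $\vert x\vert$. Hence
$$1+\int_0^xh\leq1+xh(x)\leq Ch(x)^q,\qquad h_0(x)^q\leq C\Big(1+\int_0^xh_0\Big).$$
The odd map $\tau$ defined for $x\geq0$ by $\int_0^{\tau(x)}h=\int_0^xh_0$ carries $\mu_p$ to the single site measure, and these bounds give $\tau'\leq C$. As $\mu_p$ satisfies MLS$(H_q)$ by \cite{G-G-M}, the single site measures satisfy it uniformly. They are also uniformly tight, so Gibbs measures exist.

Let $\nu$ be a Gibbs measure. From here on constants may depend on $\beta$. Let $t=t_m$, $Q=[2t-1,2t]$ and $\zeta=\mathrm{dist}(\cdot,\R\setminus Q)$, and for a cube $\Lambda$ put $f=\prod_{i\in\Lambda}\zeta(x_i)^q$. If $\nu$ satisfied MLS$(H_q)$, the inequality would hold for $f$, as one sees from $f+\varepsilon$.

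On $Q\times Q$ we have $\vert\partial_xV\vert\leq t^{p-1}+1$, and on $Q\times\R$ we have $\vert\partial_xV\vert\leq2t$. So on the support of $f$, the conditional potential $\Psi$ of $x_i$ satisfies $\vert\Psi'\vert\leq b$ on $Q$. Here $b=Ct^{p-1}$ if all neighbours of $i$ lie in $\Lambda$, and $b=Ct$ otherwise. We may take $b\geq4$. Comparing the two end intervals of $Q$ of length $1/b$ with the adjacent ones gives $\int_Qe^{-\Psi}\leq Cb^q\int_Q\zeta^qe^{-\Psi}$. Since $\vert\partial_i\log f\vert=q/\zeta(x_i)$, it follows that
\begin{equation}\label{en}
\sum_i\nu\big(H_q(\vert\partial_i\log f\vert)f\big)\leq C\big(t^p\vert\Lambda\vert+t^q\vert\partial\Lambda\vert\big)\nu f.
\end{equation}

On the other hand, $V\geq t^r/2$ on $Q\times Q$, and $V(x,y)\geq V(0,y)$ with equality for $\vert x\vert\leq1$. Let $e(\Lambda)$ be the number of edges inside $\Lambda$. Comparing the integrals over $Q^\Lambda$ and $[0,1]^\Lambda$, we get for every $\omega$
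$$\mu_\Lambda^\omega(Q^\Lambda)\leq\exp\big(\vert\Lambda\vert-\tfrac12\beta t^re(\Lambda)\big).$$
By Jensen's inequality,
\begin{equation}\label{ent}
\Ent_\nu(f)\geq\nu f\,\log\frac1{\nu(f>0)}\geq\big(\tfrac12\beta t^re(\Lambda)-\vert\Lambda\vert\big)\nu f.
\end{equation}
Divide (\ref{en}) and (\ref{ent}) by $\vert\Lambda\vert\nu f$ and let $\Lambda$ increase to $\Z^n$. Then MLS$(H_q)$ would force $t_m^r\leq Ct_m^p$ for all $m$, which is impossible since $r>p$.
\end{proof}

\end{document}
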